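\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\R}{\mathbb R}

\title{Dynamic Pricing for Real Estate with General Demand and Soft Milestones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the deterministic sale of a fixed stock of identical real estate units with $k$ milestone dates. Razumovskiy, Gerasimova and Karenin solved the discounted problem for a linear purchase propensity, assuming that the revenue-maximizing price meets all targets. We remove both restrictions. For demand that is measurable in time and continuous on a compact price set, and for convex rigid milestones that extra revenue cannot violate, an optimal policy is found from fewer than $4k$ one-variable problems. We then let milestones be missed in return for fines paid out of revenue. For three classes of piecewise affine fines, one of which contains all lump-sum fines for missed targets, this nonconvex problem is solved exactly through polynomially many one-variable problems. With lump-sum fines, a finite price list and piecewise constant rational data, the running time is polynomial. The same problem is NP-hard if revenue targets refer to revenue before fines.
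\end{abstract}

\section{Introduction}

A seller with a limited stock uses prices to decide how fast the stock leaves the market. The standard model of this decision is that of Gallego and van Ryzin \cite{GvR}. In real estate the pace of sales also matters to lenders, who require given sales and revenue by given dates. Besbes and Maglaras \cite{BM} introduced such milestones into the model. They showed that in the deterministic problem the optimal price tracks the most stringent future milestone, and used this rule to design near-optimal policies under uncertainty.

Razumovskiy, Gerasimova and Karenin proved that the rule stays optimal when total demand varies in time \cite[Theorem 1]{RGK}. They then added the time value of money and the growth of property value during construction, and obtained the optimal policy for a linear purchase propensity \cite[Theorem 2]{RGK}. Both theorems concern rigid lower targets which the revenue-maximizing price would meet if the stock were unlimited. Soft constraints are listed there as a further direction. A sequel \cite{RGKS} treats several pricing groups, which we do not consider.

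Related problems occur in other fields. With rigid constraints on sales alone, the model is a resource allocation problem with nested constraints \cite{VGJ}. Analogues of the most stringent milestone rule with two cumulative quantities are known for energy harvesting transmitters \cite{YU}, including time-varying channels \cite{BUK}. Our algorithm for rigid milestones adapts the forward pass, backward clipping and amortized count that Johnson \cite{J} devised for the fused lasso; see also \cite{KPR}.

For nonconvex penalties, the closest work is that of Hashimoto, Ibaraki, Imahori and Yagiura \cite{HIIY} on time windows, together with \cite{KPR}. We take from it the idea of propagating a value function piece by piece. In our terms, the penalties in those papers depend on sales only. A revenue fine depends on the value function itself, so a single revenue target may split many pieces at once. The main task is to show that this does not cause exponential growth.

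Section~\ref{sec:model} sets out the model and the basic algorithm. Section~\ref{sec:rigid} treats rigid milestones and Section~\ref{sec:soft} treats soft ones. Examples and open questions follow in Sections~\ref{sec:num} and~\ref{sec:further}.

\subsection{Main results and contributions}

First, Theorem~\ref{thm:rigid} extends the two theorems of \cite{RGK}. Demand must be continuous on a compact price set, but no linearity, smoothness or concavity is needed, and its shape may change over time. Milestones may be any closed convex conditions that extra revenue cannot violate, even if they force prices below the revenue-maximizing price. The algorithm detects infeasibility and solves $O(k)$ one-variable problems, whereas that of \cite{RGK} may solve $k(k+1)$. Under the feasibility assumptions of \cite{RGK}, the most stringent milestone rule is optimal for all such demands (Corollary~\ref{cor:greedy}). Without these assumptions it can fail.

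Second, Theorem~\ref{thm:soft} gives the global optimum with soft milestones, using polynomially many one-variable problems. Fines are paid out of revenue, do not increase with revenue, and are affine between thresholds. If the revenue-maximizing price meets all targets, every such fine that does not increase with sales is allowed. Without that assumption the theorem covers, among others, lump-sum fines on sales and revenue, and arbitrary sales fines combined with convex revenue fines.

Third, the accounting convention matters. For lump-sum fines, finite price lists and piecewise constant rational data, the problem is solvable in polynomial time (Corollary~\ref{cor:bit}). It becomes NP-hard when targets refer to gross revenue (Theorem~\ref{thm:hard}).

\section{Basic model}\label{sec:model}

A stock $S$ is sold during $[0,T]$, with dates $0=\tau_0<\dots<\tau_k=T$. Period $i$ is $[\tau_{i-1},\tau_i)$. A policy is a measurable map $p(\cdot)$ into a nonempty compact metric space $P$ of prices, such as an interval or a finite list. The sales rate $s(t,p)\ge0$ and the revenue rate $r(t,p)$ are measurable in $t$, continuous in $p$, and bounded in absolute value by an integrable function of $t$. We assume nothing else about them. In \cite{RGK},
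\[
s(t,p)=\Lambda(t)v(p),\qquad r(t,p)=\zeta(t)\,p\,s(t,p),
\]
where $\Lambda$ is total demand, $v$ is the purchase propensity, and $\zeta$ combines discounting with the growth of property value. The price $+\infty$ may be included when the rates extend to it continuously.

The milestone at $\tau_i$ is described by a \emph{fine} $\pi_i(x,y)\in[0,\infty]$, which is lower semicontinuous and nonincreasing in $y$. The cumulative sales and net revenue at $\tau_i$ are
\[
x_i=\int_0^{\tau_i}s(t,p(t))\,dt,\qquad
y_i=\int_0^{\tau_i}r(t,p(t))\,dt-\sum_{j<i}\pi_j(x_j,y_j).
\]
A policy is feasible if $x_k=S$ and all its fines are finite. The problem is
\begin{equation}\label{eq:problem}
y_k-\pi_k(x_k,y_k)\to\max\quad\text{over feasible policies.}
\end{equation}

A milestone is \emph{rigid} if $\pi_i=0$ on a set $C_i$ and $\pi_i=\infty$ elsewhere. Then $C_i$ is closed, and raising $y$ never leads out of it. The milestones of \cite{RGK} are $C_i=\{x\ge S_i,\ y\ge R_i\}$ with $S_k=S$. Other convex examples are a cap $x\le L$ on the units released so far and a minimum average price $y\ge\rho x$.

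\subsection{Shadow prices}

For $q\in\R$, call a point of a planar set \emph{$q$-maximal} if it maximizes $y+qx$ over the set. For $q=\pm\infty$, the point must maximize $\pm x$ and, subject to this, $y$. A $q$-maximal point is the highest point of the set on its vertical line. If $q<q'$, no $q$-maximal point lies to the right of a $q'$-maximal one; for finite values this follows by adding the two defining inequalities.

Among the prices whose pair $(s(t,p),r(t,p))$ is $q$-maximal at time $t$, let $p_q^-(t)$ have the smallest sales rate and $p_q^+(t)$ the largest. These can be chosen measurably by two applications of the measurable maximum theorem \cite[Theorem 18.19]{AB}. That theorem states that if a function measurable in $t$ and continuous in $p$ is maximized over a measurable correspondence with nonempty compact values, then the maximizers form another such correspondence, which has a measurable selection.

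We resolve ties by a switching time, as is done for discrete prices in \cite{GvR}. A \emph{level} is a pair $\xi=(q,\sigma)\in\Xi=[-\infty,\infty]\times[0,T]$, and its policy is
\[
p_\xi(t)=\begin{cases}p_q^+(t),&t<\sigma,\\ p_q^-(t),&t\ge\sigma.\end{cases}
\]
When maximizers are unique, $\sigma$ can be ignored. We order $\Xi$ lexicographically and give it the order topology. It is then the ordered square, so it and its closed intervals are compact and connected. Write $\clip_{[\alpha,\beta]}\xi=\min\{\beta,\max\{\alpha,\xi\}\}$ and
\[
Z_{h,i}(\xi)=(X_{h,i}(\xi),Y_{h,i}(\xi))=\int_{\tau_h}^{\tau_i}\bigl(s(t,p_\xi(t)),\,r(t,p_\xi(t))\bigr)\,dt .
\]

Levels with $q=0$ maximize the revenue rate. The first feasibility assumption of \cite{RGK} therefore takes the following form. We use it only where stated.
\begin{itemize}
\item[(H)] For some level $\xi^*=(0,\sigma)$, the policy $p_{\xi^*}$ pays no fine and sells at least $S$.
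\end{itemize}

\subsection{Basic algorithm}\label{sec:alg}

Let the milestones be rigid, with convex sets $C_i$. Replace $C_k$ by $C_k\cap\{x=S\}$.

\emph{Forward pass.} Put $U_0\equiv(0,0)$. For $i=1,\dots,k$, let
\[
\widehat U_i=U_{i-1}+Z_{i-1,i},\qquad J_i=\{\xi:\widehat U_i(\xi)\in C_i\}.
\]
If $J_i$ is empty, report infeasibility. Otherwise, as we show below, $J_i$ is an interval $[\alpha_i,\beta_i]$, and we put $U_i=\widehat U_i\circ\clip_{J_i}$.

\emph{Backward pass.} Put $\xi_k=\alpha_k$ and
\begin{equation}\label{eq:back}
\xi_i=\clip_{J_i}\xi_{i+1},\qquad i=k-1,\dots,1.
\end{equation}
Use the policy $p_{\xi_i}$ in period $i$.

An \emph{arc} is a map $\xi\mapsto z+Z_{h,i}(\xi)$ on a closed interval of levels, where $z\in\R^2$ is fixed. An \emph{arc test} finds the levels at which an arc lies in $C_i$. For the milestones of \cite{RGK}, this means finding the extreme roots of one sales equation and one revenue equation, the two kinds of equations solved there. We count such one-variable problems as exact unit steps.

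\section{General demand and rigid milestones}\label{sec:rigid}

\begin{theorem}\label{thm:rigid}
Suppose that all milestones are rigid and convex. The algorithm of Section~\ref{sec:alg} reports infeasibility if and only if no feasible policy exists, and otherwise returns an optimal policy. It can be carried out with fewer than $4k$ arc tests and $O(k)$ arc evaluations and elementary operations.
\end{theorem}

We first describe concave functions in terms of levels. A \emph{profile} is a continuous map $Z=(X,Y):\Xi\to\R^2$ such that $X$ is nondecreasing and each $Z(q,\sigma)$ is $q$-maximal in $Z(\Xi)$. A \emph{block} is a continuous concave function on a nonempty compact interval, possibly a point, extended by $-\infty$ outside it. Put
\[
(G\oplus F)(x)=\sup_u\{G(u)+F(x-u)\}.
\]

\begin{lemma}\label{lem:profile}
The image of a profile is the graph of a block, which we say it \emph{traces}. Let $Z=(X,Y)$ trace $G$ and let $Z'$ trace $F$. Then the following maps are profiles:
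\begin{enumerate}
\item $Z+Z'$, which traces $G\oplus F$;
\item $Z\circ\clip_{[\alpha,\beta]}$, which traces the restriction of $G$ to $[X(\alpha),X(\beta)]$;
\item $(q,\sigma)\mapsto(X,\ \gamma Y+\delta X+\varepsilon)\bigl((q+\delta)/\gamma,\sigma\bigr)$ for $\gamma>0$, which traces $\gamma G(x)+\delta x+\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The image is compact and connected, and each of its points is the highest on its vertical line. So it is the graph of a continuous function on a compact interval. Levels with infinite $q$ give endpoints. Hence every interior point has a supporting line from above, and the function is concave.

1. The point $Z(q,\sigma)+Z'(q,\sigma)$ is $q$-maximal in the Minkowski sum of the two graphs, so it lies on the graph of $G\oplus F$. By connectedness, its abscissa takes every value between the two extremes.

2. Let $\xi=(q,\sigma)<\alpha$. We need $Z(\alpha)$ to be $q$-maximal in $Z([\alpha,\beta])$. For finite $q$, the concave function $G(x)+qx$ is maximal at $X(\xi)\le X(\alpha)$, so it is nonincreasing to the right of $X(\alpha)$. For $q=-\infty$ the claim is immediate, and for $q=+\infty$ the restricted graph is a point. The case $\xi>\beta$ is symmetric.

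3. This follows from $\gamma y+\delta x+qx=\gamma\bigl(y+x(q+\delta)/\gamma\bigr)$.
\end{proof}

\begin{lemma}\label{lem:period}
The map $Z_{i-1,i}$ is a profile. It traces the function $F_i(d)$ equal to the largest revenue in period $i$ among policies that sell exactly $d$ in that period. Moreover, $Y_{i-1,i}$ is nondecreasing on the levels with $q\le0$.
\end{lemma}

\begin{proof}
At each time the sales rate of $p_\xi$ is nondecreasing in $\xi$, hence so is $X_{i-1,i}$. Continuity in $\sigma$ is clear. It remains to check that $Z_{i-1,i}(q_n,\sigma_n)$ tends to $Z_{i-1,i}(q,T)$ when $q_n\to q$ with $q_n>q$, and to $Z_{i-1,i}(q,0)$ when $q_n\to q$ with $q_n<q$. The two cases are symmetric, and we take the first.

Fix $t$. Let $(s_n,r_n)$ be the rates of $p_{(q_n,\sigma_n)}(t)$, and let $(s^+,r^+)$ be those of $p_q^+(t)$. Then
\[
s_n\ge s^+,\qquad r_n-r^+\ge -q_n(s_n-s^+).
\]
For finite $q$, every limit point of $(s_n,r_n)$ is therefore $q$-maximal with abscissa at least $s^+$, and so equals $(s^+,r^+)$. For $q=-\infty$, the inequalities give $s_n\to s^+$ and $\liminf r_n\ge r^+$, with the same conclusion. Dominated convergence proves continuity.

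Integrating over $t$ shows that $Z_{i-1,i}(q,\sigma)$ is $q$-maximal among the sales and revenue pairs of all policies. For infinite $q$, we use here that extreme total sales require an extreme sales rate almost everywhere. By connectedness, $X_{i-1,i}$ takes every attainable value. Thus the map is a profile and traces $F_i$.

Finally, let $\xi\le\xi'=(q',\sigma')$ with $-\infty<q'\le0$. Omitting indices, we have $Y(\xi')-Y(\xi)\ge-q'(X(\xi')-X(\xi))\ge0$. For $q'=-\infty$ the two points coincide.
\end{proof}

For arbitrary fines, let $V_0(0)=0$ and $V_0=-\infty$ elsewhere, and define
\begin{equation}\label{eq:dp}
W_i=V_{i-1}\oplus F_i,\qquad V_i(x)=W_i(x)-\pi_i(x,W_i(x)),
\end{equation}
with $V_i=-\infty$ wherever $W_i=-\infty$.

\begin{cor}\label{cor:dp}
The functions $W_i$ and $V_i$ are upper semicontinuous. The number $W_i(x)$ is the largest $y_i$ among policies with $x_i=x$ and finite earlier fines, or $-\infty$ if there are none. The value of \eqref{eq:problem} is $V_k(S)$.
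\end{cor}

\begin{proof}
The function $y-\pi_i(x,y)$ is upper semicontinuous and increasing in $y$. So both steps of \eqref{eq:dp} preserve upper semicontinuity and boundedness of the domain, and the suprema are attained. By the same monotonicity, for given $x_i$ the largest revenue before the fine gives the largest revenue after it. Induction and Lemma~\ref{lem:period} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose that $U_{i-1}$ traces $V_{i-1}$, which is true for $i=1$. By the two lemmas, $\widehat U_i$ traces $W_i$. The function $V_i$ is the restriction of $W_i$ to the closed set $\{x:(x,W_i(x))\in C_i\}$. This set is convex: a chord between two graph points in $C_i$ lies in $C_i$, and the graph lies above the chord. Hence $J_i$ is empty or a closed interval. If it is empty, no policy meets the first $i$ milestones. Otherwise $U_i$ traces $V_i$ by Lemma~\ref{lem:profile}.

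If no $J_i$ is empty, then $\widehat U_k(\xi_k)=(S,V_k(S))$. By \eqref{eq:back},
\[
\widehat U_i(\xi_i)=\widehat U_{i-1}(\xi_{i-1})+Z_{i-1,i}(\xi_i),\qquad i\ge2 .
\]
So the constructed policy has $(x_i,y_i)=\widehat U_i(\xi_i)\in C_i$ for all $i$. It is optimal by Corollary~\ref{cor:dp}.

To count operations, store $U_i$ as a list of consecutive arcs, each given by $h$, $z$ and its interval of levels. Since $Z_{h,i-1}+Z_{i-1,i}=Z_{h,i}$, the list for $U_{i-1}$ describes $\widehat U_i$ without any update. Test the arcs from the left, deleting them until one meets $C_i$; that arc yields $\alpha_i$. Do the same from the right to find $\beta_i$. Trim the two end arcs. Then attach two arcs with $h=i$: one with $z=\widehat U_i(\alpha_i)$ for levels up to $\alpha_i$, and one with $z=\widehat U_i(\beta_i)$ for levels from $\beta_i$ on.

At most $2k-1$ arcs are created before the last date, and each is deleted at most once. At most two tests per date delete nothing. The total is at most $4k-1$.
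\end{proof}

\subsection{The most stringent milestone rule}

\begin{cor}\label{cor:greedy}
Let the milestones be rigid, with $C_i=\{x\ge S_i,\ y\ge R_i\}$ and $S_k=S$. Suppose that a feasible policy exists and that (H) holds. Then the following rule is optimal: in each period, use the least level which, if kept until $T$, would meet all remaining milestones.
\end{cor}

\begin{proof}
Run the algorithm without intersecting $C_k$ with $\{x=S\}$. By induction, $\widehat U_i(\xi^*)=Z_{0,i}(\xi^*)\in C_i$, so $\alpha_i\le\xi^*\le\beta_i$. By feasibility, $S$ is the left end of the domain of $V_k$. The backward pass thus still gives an optimal policy, and its levels are $\xi_i=\max_{j\ge i}\alpha_j\le\xi^*$.

Suppose that the rule has reproduced the states of this policy up to $\tau_{i-1}$. By Lemma~\ref{lem:period}, keeping $\xi_i$ gives at least the sales and revenue of this policy in every remaining period. So the closed set of levels allowed by the rule contains $\xi_i$ and has a least element $\xi\le\xi_i$.

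Choose $j\ge i$ with $\alpha_j=\xi_i$. Then $\xi_i=\dots=\xi_j$, and $x_j$ is the left end of the domain of $V_j$. Keeping $\xi$ also reaches that domain. So over periods $i,\dots,j$ the level $\xi$ sells at least as much as $\xi_i$ in total, and no more in any one period. The two levels therefore give equal sales in period $i$, and hence equal revenue.
\end{proof}

\section{Soft milestones}\label{sec:soft}

We now consider \emph{piecewise affine} fines, defined as follows. At each date, finitely many sales thresholds $x=a$ and revenue thresholds $y=b$ divide the plane into closed, possibly unbounded rectangles. Each rectangle carries an affine function or the value $+\infty$. The fine at a point is the least value given by a rectangle containing it. As before, fines are nonnegative and nonincreasing in $y$.

The sales thresholds alone divide the plane into open vertical \emph{strips}. Let $N$ be the number of dates plus the total number of thresholds. We consider three conditions.
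\begin{itemize}
\item[(A)] Assumption (H) holds, and every fine is also nonincreasing in $x$.
\item[(B)] Every fine is convex on each of its strips.
\item[(C)] Every fine is independent of $x$ within each of its strips.
\end{itemize}
Condition (A) is the soft version of the setting of \cite{RGK}. Condition (B) allows any piecewise affine sales fine together with rigid or proportional revenue fines. Condition (C) allows any piecewise affine revenue fine together with rigid or lump-sum sales fines. Each also allows requirements of the form ``sell $a$ units or collect revenue $b$''.

Blocks will be stored as profiles, obtained from $U_0$ by the operations of Lemma~\ref{lem:profile}. Because of its third part, an arc now has the form
\[
(q,\sigma)\mapsto z+\sum_j L_jZ_{j-1,j}(\lambda_jq+\mu_j,\sigma),
\]
with linear maps $L_j$ and $\lambda_j>0$. For lump-sum fines these are the arcs used earlier. A \emph{scalar problem} is to evaluate an arc, to intersect it with a horizontal or vertical line, or to find where one arc overtakes another when their difference is monotone in $x$.

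\begin{theorem}\label{thm:soft}
Let the fines be piecewise affine and satisfy (A), (B) or (C). Then one can decide feasibility and, in the feasible case, construct a globally optimal policy with one level in each period. This takes $O(N^3)$ scalar problems under (A) and $O(N^4)$ under (B) or (C), together with polynomially many elementary operations.
\end{theorem}

A \emph{piece} is an upper semicontinuous function $\R\to[-\infty,\infty)$ together with a compact interval outside which it equals $-\infty$. A list of pieces is \emph{ordered} if each interval ends no later than the next one begins. The list \emph{represents} the pointwise maximum of its pieces. We begin by showing that a sales period does not lengthen such a list.

\begin{lemma}\label{lem:prop}
Let an ordered list $G_1,\dots,G_n$ represent $V$, and let $F$ be a block. Then $V\oplus F$ is represented by an ordered list of at most $n$ pieces, each a restriction of some $H_j=G_j\oplus F$ to an interval. The list is found by computing $O(n)$ crossing points $\theta_{jm}=\inf\{x:H_m(x)>H_j(x)\}$, where $j<m$ and $\inf\emptyset=+\infty$.
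\end{lemma}

\begin{proof}
Clearly $V\oplus F=\max_jH_j$. For $j<m$ and $x<x'$ we have the Monge inequality
\begin{equation}\label{eq:monge}
H_j(x)+H_m(x')\ge H_j(x')+H_m(x).
\end{equation}
To prove it, assume that the right side is finite. Write $H_j(x')=G_j(u)+F(x'-u)$ and $H_m(x)=G_m(u')+F(x-u')$, where $u\le u'$. The numbers $x-u$ and $x'-u'$ lie between $x-u'$ and $x'-u$ and have the same sum. Concavity of $F$ gives \eqref{eq:monge}. It follows that $H_m\le H_j$ for $x<\theta_{jm}$ and $H_m\ge H_j$ for $x>\theta_{jm}$.

Insert $H_1,H_2,\dots$ in turn into an initially empty list. To insert $H_m$ into an empty list, append it whole. Otherwise let the last piece be the restriction of $H_j$ to $[l,u]$. If $\theta_{jm}<l$, delete that piece and repeat. If not, put $\theta=\min\{\theta_{jm},u\}$, shorten the piece to $[l,\theta]$, and append the part of $H_m$ with $x\ge\theta$.

Everything removed is dominated by the appended part of $H_m$. The omitted part of $H_m$ is at most $H_j$ and lies where the old list is unchanged. So the new list is ordered and represents $\max_{j\le m}H_j$. Each crossing point computed either deletes a piece or completes an insertion.
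\end{proof}

Next we show that the effect of a fine is governed by the superlevel sets of $W_i$.

\begin{lemma}\label{lem:fine}
Let an ordered list of $n$ blocks represent $W_i$. Let $D_i$ consist of the sales thresholds at date $i$ and the endpoints of the connected components of the sets $\{W_i\ge b\}$, where $b$ runs over the revenue thresholds at date $i$. Then $V_i$ is represented by an ordered list of at most $n+2|D_i|$ blocks.
\end{lemma}

\begin{proof}
Call the components of $\R\setminus D_i$ gaps. On a gap, each inequality $W_i(x)\ge b$ is always true or always false. So the finite points $(x,W_i(x))$ stay in one cell $(a,a')\times[b,b')$, with the obvious meaning for unbounded cells. On this cell $\pi_i$ equals the function of the corresponding rectangle. On the lower edge this holds because $\pi_i$ is lower semicontinuous and nonincreasing in $y$, hence right-continuous in $y$. Thus, on the gap, either $V_i=-\infty$ or
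\[
V_i(x)=\gamma W_i(x)+\delta x+\varepsilon,\qquad\gamma\ge1 .
\]

For each block and each gap of the second kind that it meets, restrict the block to the closure of the gap and apply this transformation. The resulting blocks represent $V_i$ on the gaps. At points of $D_i$ they do not exceed $V_i$, since they are continuous and $V_i$ is upper semicontinuous. Add a one-point block at every $x\in D_i$ where $V_i(x)$ is finite, with that value. Each point of $D_i$ is interior to at most one of the original intervals, so it adds at most two blocks.
\end{proof}

If we bounded the number of components by the number of blocks, Lemma~\ref{lem:fine} would allow exponential growth. The next lemma gives a bound to which revenue thresholds do not contribute.

Call a piece \emph{unimodal} if all its superlevel sets are intervals or empty. We use the following elementary fact. If $G$ is unimodal with maximizer $u^*$, and $F$ is a block with maximizer $d^*$, then $G\oplus F$ is unimodal with maximizer $u^*+d^*$. Indeed, moving $(u,d)$ along the segment towards $(u^*,d^*)$ decreases neither $G(u)$ nor $F(d)$.

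\begin{lemma}\label{lem:comp}
Under (B) or (C), every set $\{W_i\ge b\}$ has at most $2N_s+1$ components, where $N_s$ is the total number of sales thresholds.

Under (A), put $x_i^*=X_{0,i}(\xi^*)$. Restricting $W_i$ and $V_i$ to $x\le x_i^*$ at every step of \eqref{eq:dp} does not change their values there, and both are nondecreasing there.
\end{lemma}

\begin{proof}
Assume (B) or (C). We construct a second, coarser ordered list for each $W_i$ and $V_i$. Its pieces are concave under (B) and unimodal under (C). We start with the single piece $V_0$. Both properties survive restriction to an interval and the operation $\oplus F_i$. So Lemma~\ref{lem:prop} takes us from $V_{i-1}$ to $W_i$ without lengthening the list.

For a strip, let $\tilde\pi$ be the function on its closure obtained by using only the rectangles of that strip. It is lower semicontinuous, is at least $\pi_i$, and equals $\pi_i$ inside the strip. For fixed $y$, its boundary values are limits of its interior values. Hence it is nonincreasing in $y$, convex under (B), and independent of $x$ under (C).

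For each piece $G$ and each strip that its interval meets, form the piece
\[
x\mapsto G(x)-\tilde\pi(x,G(x))
\]
on the part of the interval in the closed strip. Under (B) it is concave, because $y-\tilde\pi(x,y)$ is jointly concave and increasing in $y$. Under (C) it is a nondecreasing function of $G(x)$, hence unimodal. Together with one-point pieces of value $V_i(a)$ at the sales thresholds $a$, these pieces represent $V_i$. Each sales threshold adds at most two pieces. So no list has more than $2N_s+1$ pieces, and each piece contributes at most one interval to a superlevel set.

Now assume (A). The level $\xi^*$ maximizes revenue in every period and pays no fine. Hence $V_i$ attains its maximum at $x_i^*$, and $F_i$ attains its maximum at $d_i^*=x_i^*-x_{i-1}^*$. If $x\le x_i^*$ and $u>x_{i-1}^*$, then $x-u<x-x_{i-1}^*\le d_i^*$. Replacing $u$ by $x_{i-1}^*$ therefore decreases neither $V_{i-1}(u)$ nor $F_i(x-u)$. This justifies the restriction.

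Suppose that $V_{i-1}$ is nondecreasing up to $x_{i-1}^*$. Its restriction is then unimodal with that maximizer, so $W_i$ is nondecreasing up to $x_i^*$. The same holds for $V_i$, because $y-\pi_i(x,y)$ is nondecreasing in both variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Compute ordered lists of blocks for \eqref{eq:dp} by alternating Lemmas~\ref{lem:prop} and~\ref{lem:fine}. Under (A), restrict to $x\le x_i^*$; the value $V_k(S)$ is retained because $S\le x_k^*$. By Lemma~\ref{lem:comp}, each superlevel set has at most $c$ components, where $c=1$ under (A) and $c=2N+1$ otherwise. Thus $\sum_i|D_i|\le2cN$, and every list has at most $n=1+4cN$ blocks.

Lemma~\ref{lem:profile} supplies a profile for every block. Addition and affine transformation create no arcs, and a restriction creates at most two. In Lemma~\ref{lem:prop} we only record intervals and restrict once at the end. So every block has $O(k)$ arcs. By going through these arcs, we can evaluate a block, restrict it, or find a superlevel interval with $O(k)$ scalar problems. The same holds for a crossing point, since $H_m-H_j$ is nondecreasing on the common domain by \eqref{eq:monge}.

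Each revenue threshold needs $O(n)$ such block operations. The remaining work at each date also needs $O(n)$, because the lists are ordered and $|D_i|\le n$. The total is $O(Nnk)=O(cN^3)$ scalar problems.

The problem is feasible exactly when $V_k(S)>-\infty$. In that case put $x_k=S$ and go backwards. Choose a block that attains $W_i(x_i)$. It is a restriction of $G\oplus F_i$ for a block $G$ in the list for $V_{i-1}$. Find a level $\xi_i$ at which the sum of the profiles of $G$ and $F_i$ has abscissa $x_i$, and put $x_{i-1}=x_i-X_{i-1,i}(\xi_i)$. Then
\[
W_i(x_i)=G(x_{i-1})+Y_{i-1,i}(\xi_i)\le V_{i-1}(x_{i-1})+Y_{i-1,i}(\xi_i)\le W_i(x_i).
\]
By induction, the policy with levels $\xi_1,\dots,\xi_k$ has $y_i=W_i(x_i)$ for all $i$, so it earns $V_k(S)$. This pass takes $O(n)$ block operations per date.
\end{proof}

\subsection{The case of a finite price list}

\begin{cor}\label{cor:bit}
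Suppose that $P$ is finite, the rates are piecewise constant in time, each fine is constant on the interior of each of its rectangles, and all finite data are rational and listed explicitly. Then \eqref{eq:problem} is solvable in time polynomial in the binary length of the input.
\end{cor}

\begin{proof}
Condition (C) holds. On a time interval with constant rates, the best revenue for given sales is the scaled upper boundary of the convex hull of $|P|$ points. The operation $\oplus$ merges the edges of such functions in order of slope. Restrictions and constant fines create no new slopes. So all blocks are concave and piecewise linear, with slopes from one set of polynomial size, and the algorithm uses polynomially many arithmetic operations on their vertices.

Let $Q$ be the product of the denominators of the data and of the vertices of all $F_i$, and of the absolute numerators and denominators of all nonzero slopes and slope differences. Its binary length is polynomial. Each vertex at date $i$ is obtained from the data, the vertices of $F_i$ and the vertices at date $i-1$ by a bounded number of additions, subtractions, and multiplications or divisions by slopes or their differences. Hence all denominators divide $Q^{O(k)}$. The magnitudes are bounded by the total possible sales, revenue and finite fines. Finally, each switching time solves a linear equation in these numbers.
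\end{proof}

\subsection{Targets on gross revenue}

In \eqref{eq:problem}, a fine reduces the revenue that counts towards later targets. In the \emph{gross} version, the fine at $\tau_i$ is $\pi_i\bigl(x_i,\int_0^{\tau_i}r\,dt\bigr)$, and the objective is still total revenue less all fines. For rigid milestones the two versions coincide.

\begin{theorem}\label{thm:hard}
The gross version is NP-hard for the inputs of Corollary~\ref{cor:bit}. This holds even under (A), with $v(p)=1-p$, $\zeta\equiv1$, and a single revenue target, which is rigid.
\end{theorem}

\begin{proof}
We reduce from the NP-complete Subset Sum problem \cite{K}: given positive integers $w_1,\dots,w_n$ and $M$, is there a set $E$ with $w(E):=\sum_{i\in E}w_i=M$? Put
\[
\eta=\frac1{4n},\quad d_i=(2n-2i+1)\eta,\quad \Lambda_i=\frac{w_i}{2\eta^2},\quad P=\{1-j\eta:0\le j\le2n\}.
\]
There are $2n$ periods of unit length, with total demand $\Lambda_i$ in periods $2i-1$ and $2i$. At date $2i$ impose the rigid sales target $S_{2i}=\sum_{j\le i}2\Lambda_jd_j$, and let $S_0=0$ and $S=S_{2n}$. At date $2i-1$ charge $2w_i$ if sales are below $S_{2i-2}+\Lambda_i(d_i+\eta)$. At the last date require gross revenue at least $R^0-M$, where $R^0=\sum_i2\Lambda_id_i(1-d_i)$. The price $1/2$ meets all targets, so (A) holds.

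For a set $E$, define a policy by its purchase propensities $u_j=1-p_j$. Let $(u_{2i-1},u_{2i})$ be $(d_i+\eta,d_i-\eta)$ for $i\in E$ and $(d_i,d_i)$ otherwise. This policy meets the rigid sales targets and the soft targets in $E$ with equality, and misses the other soft targets. Its gross revenue is $R^0-w(E)$.

No policy that sells $S$ and meets those sales targets earns more. Indeed, let $e_j$ be its excess of cumulative sales at date $j$, so that $e_0=e_{2n}=0$. By concavity of $u(1-u)$, its excess revenue is at most
\[
\sum_{j=1}^{2n}(1-2u_j)(e_j-e_{j-1})=2\sum_{j=1}^{2n-1}(u_{j+1}-u_j)e_j\le0 .
\]
The last inequality holds because $u_j$ is nonincreasing and drops only at dates where a target forces $e_j\ge0$.

So a feasible policy meeting exactly the soft targets in $E$ exists if and only if $w(E)\le M$. The best one has objective value $R^0-2\sum_iw_i+w(E)$. The optimum thus equals $R^0-2\sum_iw_i+M$ exactly when the Subset Sum instance has a solution.
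\end{proof}

\section{Numerical illustrations}\label{sec:num}

Take three periods of unit length, $\Lambda=100$, $v(p)=1-p$ on $[0,1]$, $\zeta=1$ and $S=170$. Require revenue $24$ by date $1$ and sales $140$ by date $2$. Assumption (H) fails, since the price $1/2$ sells only $50$ units per period. The most stringent milestone rule starts with the price $0.3$ dictated by the sales target. It collects $21$ in the first period and violates the revenue target.

A level $q\in[-1,1]$ gives the price $(1-q)/2$, sales $50(1+q)$ and revenue $25(1-q^2)$ per period. In terms of $q$, the algorithm of Section~\ref{sec:alg} produces the following.
\begin{center}
\begin{tabular}{cccccc}
Period & $J_i$ & Level & Price & Sales & Revenue\\\hline
1 & $[-0.2,\,0.2]$ & $0.2$ & $0.4$ & 60 & 24\\
2 & $[0.6,\,\infty]$ & $0.6$ & $0.2$ & 80 & 16\\
3 & $\{-0.4\}$ & $-0.4$ & $0.7$ & 30 & 21
\end{tabular}
\end{center}
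The optimal revenue is $61$. The price first falls and then rises. The first milestone acts as a floor on the price and the second as a ceiling.

Now replace the two requirements by lump-sum fines $f_1$ and $f_2$. Giving up the first target allows the prices $(0.3,0.3,0.7)$ and gross revenue $63$. Giving up the second allows the constant price $13/30$ and gross revenue $221/3$, and the first target is still met. The optimal value is therefore
\[
\max\{61,\ 63-f_1,\ 221/3-f_2\},
\]
and the optimal prices jump between three schedules as the fines vary.

\section{Further directions}\label{sec:further}

\begin{itemize}
\item \textit{Remaining fines.} Theorem~\ref{thm:soft} does not cover proportional sales fines combined with lump-sum revenue fines when (H) fails. Lemmas~\ref{lem:prop} and~\ref{lem:fine} still give a finite exact algorithm, but we have no polynomial bound for it.
\item \textit{Several typologies.} Separate stocks make cumulative sales a vector, while our arguments use the order of the real line.
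\item \textit{Nominal targets.} As in \cite{RGK}, targets and objective use the same discounting. Nominal targets with a discounted objective would add a state variable.
\end{itemize}

\end{document}
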